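\documentclass{article}
\usepackage[a4paper, total={6in, 10in]}{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
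\newcommand{\sub}{\texttt{sub}}

\title{How Much Depth Do Sequence Learning Tasks Need?\\ A Short Proof That Two Attention Layers Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Zou (2024) studied attention-only transformers on four sequence tasks. They proved that one layer can memorize, that reasoning and generalization take exactly two layers, and that three layers suffice for contextual generalization. We give a short, self-contained proof of all these statements, in the same model and with no more heads or width. The main observation is that the equality pattern of a string is determined by inner products of its tokens with a single weighted sum of them. As a result, one dot-product matching layer serves all three of the harder tasks. The simpler construction is also stronger: contextual generalization needs only two layers and two heads. This settles a question left open by Chen and Zou, who expected the third layer to be necessary.
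\end{abstract}

\section{Introduction}

A basic question about transformers \citep{vaswani} is what each additional attention layer makes possible. \citet{chenzou} approached it through four tasks, meant to test memorization, reasoning, generalization and contextual generalization. Their main result is a depth classification made of six statements, Theorems 5.1--5.6 of their paper. Four are constructions, of depths $1$, $2$, $2$ and $3$, and two are lower bounds against a single layer.

Those constructions assign one operation to each layer. For the hardest task, the first layer parses each string into its equality pattern, the second subtracts the pattern of the query from the pattern of each example, and the third searches the differences with $2l$ heads, where $l$ is the string length. The two classification tasks also rely on an output matrix built by induction, with one perturbation per class.

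Much of this work can be avoided, because an attention score is already an inner product. For a string $\bX=(\bx_0,\dots,\bx_{l-1})$ of one-hot tokens, put
\begin{equation}\label{eq:code}
\bw(\bX)=\sum_{j=0}^{l-1}2^j\bx_j,
\qquad
\rho_i(\bX)=\ip{\bx_i}{\bw(\bX)}=\sum_{j=0}^{l-1}2^j\,\ind{\bx_i=\bx_j}.
\end{equation}
The binary digits of $\rho_i(\bX)$ mark the positions that carry the same token as position $i$. Both factors of this inner product are linear in the input, so plain copying can put them wherever they are needed. The query therefore never has to be parsed: its pattern appears inside the score that performs the matching. The contributions of this paper are as follows.

\begin{itemize}
\item We prove all six statements of Chen and Zou. The four constructions share a copying head, a matching layer and a closed-form classifier, each verified in a few lines. There is no induction, perturbation, concatenation of embeddings or alignment of positional blocks.
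\item The same proofs give smaller models. Memorization uses one head in place of $n$. Contextual generalization uses two layers and two heads in place of three layers and $2l$ heads. No construction uses padding coordinates.
\item Consequently, the minimum depths of the four tasks are $1,2,2,2$, apart from degenerate instances.
\end{itemize}

\section{Related Work}

\textbf{Constructions for Shallow Transformers.} The closest work is \citet{chenzou}, and we know of no other proof of their full classification. We keep several of their devices: prescribing and masking attention through one-hot positions, writing a row of an equality pattern as an integer, and detecting a nonzero number with heads of opposite signs. Their template task comes from \citet{boix}. Copying followed by matching is the induction head of \citet{elhage} and \citet{olsson}, and our proof of Theorem~\ref{thm:qa} is this standard construction. Geometrically weighted sums of one-hot tokens, like $\bw(\bX)$, were used by \citet{rajaraman} to match substrings, and \citet{ekbote} reduced that construction from three layers to two. Both of these constructions test literal equality of strings and use MLPs and layer normalization, whereas we compare strings up to renaming, with attention alone. Memorization by attention is studied more broadly by \citet{mahdavi}. Our classifier is the textbook linear form of the nearest-prototype rule \citep{duda}.

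\medskip\noindent
\textbf{Limitations of a Single Layer.} Our lower bounds are a shortened form of the linear-dependence argument of Chen and Zou, which is a relative of the XOR obstruction for perceptrons \citep{minsky}. We claim no new idea for them. For softmax attention, \citet{sanford} prove a size lower bound for one-layer induction heads by communication complexity. \citet{hsuxu} bound the number of softmax heads needed for XOR and review related separations between one and two heads. None of the results cited in this section is used in our proofs.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.} We write $[n]=\{0,\dots,n-1\}$ and $\sigma(z)=\max\{0,z\}$. An input has $n$ tokens $\bx_0,\dots,\bx_{n-1}\in\mathbb R^d$. Its last position is $\star=n-1$ and always holds a fixed token $\br$, which is the response sign or \texttt{CLS} token. Both $n$ and $d$ account for this token.

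\subsection{Attention-only Transformers}

We use the model of \citet{chenzou}. Position $u$ starts in the state $\bh_u=(\bx_u;\bp_u;\mathbf 0)\in\mathbb R^{d'}$, where $\bp_u\in\mathbb R^n$ is the one-hot encoding of $u$. Each of the $L$ layers has $m$ heads and updates all positions simultaneously by
\begin{equation}\label{eq:layer}
\bh_u\ \longleftarrow\ \bh_u+\frac1m\sum_{i=1}^m\sum_{v\in[n]}
\sigma\big(\ip{\bW_{Q_i}\bh_v}{\bW_{K_i}\bh_u}\big)\,\bW_{V_i}\bh_v ,
\end{equation}
with arbitrary real $d'\times d'$ matrices. We absorb $1/m$ into $\bW_{V_i}$. A head is thus specified by a \emph{score}, which is any bilinear function of $(\bh_u,\bh_v)$, and a \emph{value}, which is any linear function of $\bh_v$. Extra heads, layers and coordinates can be given zero weights, so a construction of size $(L,m,d')$ also gives one of every larger size.

\medskip\noindent
\textbf{Classifier Layer:} The logits are $\bo=\bW_O\bh_\star$, computed after the last layer, and the prediction is the index of the largest logit. Ties may be counted as errors or broken by a fixed order of the labels. A transformer \emph{solves} a dataset if it predicts every label correctly.

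\medskip\noindent
\textbf{Token Embeddings:} As in the corresponding proofs of Chen and Zou, distinct tokens are distinct one-hot vectors in Theorems~\ref{thm:qa} and~\ref{thm:tm} and in the construction of Theorem~\ref{thm:ictm}. The memorization theorem and all lower bounds allow arbitrary distinct vectors.

\section{Memorization, Reasoning, and Generalization Tasks}

All alphabets are finite. Question symbols, answers and the sign $\br$ are disjoint kinds of tokens.

\subsection{Memorization: Sequence Classification}
A dataset $\mathcal D_{\texttt{SC}}$ is a finite set of distinct inputs of length $n$ with pairwise distinct labels.

\subsection{Reasoning: In-context Question Answering}
The dataset $\mathcal D_{\texttt{IC-QA}}$ consists of all inputs
\[
(\bq_0,\br,\ba_0,\ \dots,\ \bq_{k-1},\br,\ba_{k-1},\ \bq_c,\br),\qquad c\in[k],
\]
with $k$ distinct questions $\bq_b$ and $k$ distinct answers $\ba_b$. The label is $\ba_c$, and $n=3k+2$.

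\subsection{Generalization: Template Matching}
\begin{definition}
A \emph{template} is a string $\bt$ of $l\ge1$ wildcards, considered up to renaming of the wildcards. A \emph{substitution} is an injection $s$ from wildcards to an alphabet $\mathcal X$. It produces the \emph{instance} $\sub(\bt,s)=(s(t_0),\dots,s(t_{l-1}))$.
\end{definition}
Given a set of templates with pairwise distinct labels, $\mathcal D_{\texttt{TM}}$ consists of the inputs $(\bX,\br)$ for all their instances $\bX$, each labeled by its template. Here $n=l+1$. Two strings have the same template exactly when the same pairs of positions carry equal tokens. Hence \eqref{eq:code} and uniqueness of binary expansions give
\begin{equation}\label{eq:same}
\bX\text{ and }\bX'\text{ have the same template}
\iff \rho_i(\bX)=\rho_i(\bX')\text{ for all }i\in[l].
\end{equation}

\subsection{Contextual Generalization: In-context Template Matching}
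The dataset $\mathcal D_{\texttt{IC-TM}}$ consists of all inputs
\[
(\bX_0,\br,\ba_0,\ \dots,\ \bX_{k-1},\br,\ba_{k-1},\ \bX',\br),
\]
where the $\bX_b$ are instances of $k$ distinct templates of length $l$, the answers $\ba_b$ are distinct, and the query $\bX'$ has the same template as some $\bX_c$. The label is $\ba_c$, and $n=k(l+2)+l+1$.

\section{Main Results}

Each theorem below implies the theorem with the same number in \citet{chenzou}. For the constructions, this follows from Table~\ref{tab:size} by adding zero weights. The lower bounds assume at least two examples or two templates. This is implicit in the original statements, which are false without it.

\begin{table}[ht]
\centering
\caption{Sizes of the constructions, as (layers, heads per layer, width).}\label{tab:size}
\medskip
\begin{tabular}{lll}
\toprule
Task & Chen and Zou & This paper\\
\midrule
Memorization & $(1,\ n,\ \max\{nd,d+n\})$ & $(1,\ 1,\ d+n)$\\
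Reasoning & $(2,\ 1,\ d+n)$ & $(2,\ 1,\ d+n)$\\
Generalization & $(2,\ 1,\ d+n)$ & $(2,\ 1,\ d+n)$\\
Contextual generalization & $(3,\ 2l,\ d+n+l+2)$ & $(2,\ 2,\ d+n)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{One Layer with One Head Can Memorize}\label{sec:mem}

\begin{theorem}\label{thm:mem}
Every $\mathcal D_{\texttt{SC}}$ is solved by a transformer with one layer, one head and $d'=d+n$.
\end{theorem}

A generic weighted sum of the tokens separates the inputs. Since the positional encoding supplies a constant coordinate, a linear classifier can then pick the nearest stored sum. The proof is in Appendix~\ref{app:mem}.

\subsection{Reasoning Takes Exactly Two Layers}\label{sec:qa}

\begin{theorem}\label{thm:qafail}
If $k\ge2$, no single-layer transformer solves $\mathcal D_{\texttt{IC-QA}}$, whatever its width and number of heads.
\end{theorem}

The logits of a single layer are a sum of terms that each depend on one token, and this is incompatible with swapping two answers in the context. A second layer removes the obstruction.

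\begin{theorem}\label{thm:qa}
Every $\mathcal D_{\texttt{IC-QA}}$ is solved by a transformer with two layers, one head and $d'=d+n$.
\end{theorem}

The first layer performs \textbf{copying} and the second performs \textbf{matching} by a dot product. Both theorems are proved in Appendix~\ref{app:qa}.

\subsection{Generalization Takes Exactly Two Layers}\label{sec:tm}

\begin{theorem}\label{thm:tmfail}
If there are at least two templates, no single-layer transformer solves $\mathcal D_{\texttt{TM}}$, whatever its width and number of heads.
\end{theorem}

The reason is that, one position at a time, the instances of any template are uniformly distributed over the alphabet.

\begin{theorem}\label{thm:tm}
Every $\mathcal D_{\texttt{TM}}$ is solved by a transformer with two layers, one head and $d'=d+n$.
\end{theorem}

The two layers are those of Theorem~\ref{thm:qa}, with different copying coefficients. A single score then encodes the whole template. Both theorems are proved in Appendix~\ref{app:tm}.

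\subsection{Contextual Generalization Also Takes Exactly Two Layers}\label{sec:ictm}

\begin{theorem}\label{thm:ictm}
Every $\mathcal D_{\texttt{IC-TM}}$ is solved by a transformer with two layers, two heads and $d'=d+n$. If $k\ge2$, no single-layer transformer solves it.
\end{theorem}

We add one head to each layer. The dot product between the last position and position $i$ of example $b$ becomes $\rho_i(\bX')-\rho_i(\bX_b)$. Whenever this is nonzero, example $b$ is wrong, and it votes for the answers of all the other examples. Only the correct answer receives every vote. The proof is in Appendix~\ref{app:ictm}.

\section{A Worked Example}

Take the context $\texttt{aa}\to\texttt{1}$, $\texttt{ab}\to\texttt{2}$. Its two strings have codes $(\rho_0,\rho_1)=(3,3)$ and $(1,2)$. The transformer of Theorem~\ref{thm:ictm} computes the following.
\begin{center}
\begin{tabular}{cccccc}
\toprule
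Query & Code & Dot products on \texttt{aa} & Dot products on \texttt{ab} & Logit of \texttt{1} & Logit of \texttt{2}\\
\midrule
\texttt{bb} & $(3,3)$ & $(0,0)$ & $(2,1)$ & $3$ & $0$\\
\texttt{ba} & $(1,2)$ & $(-2,-1)$ & $(0,0)$ & $0$ & $3$\\
\bottomrule
\end{tabular}
\end{center}
The second row shows why the matching layer uses both signs of the score.

\section{Discussion}

Combining reasoning with generalization costs no extra depth in this model, because the matching score can also parse the query. This concerns what a transformer can represent. It is consistent with the observation of Chen and Zou that their two-layer models failed to learn the combined task in training.

As in the original theorems, attention is bidirectional and the weights are unrestricted. Our scores, values and classifiers have integer coefficients of $O(l)$ bits in Theorem~\ref{thm:ictm} and $O(l^2)$ bits in Theorem~\ref{thm:tm}, while Theorem~\ref{thm:mem} saves width by using geometric weights. We have not determined whether one head per layer suffices in Theorem~\ref{thm:ictm}.

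\appendix
\section*{Organization of the Appendix}

Appendix~\ref{app:tools} gives the three building blocks, and Appendix~\ref{app:limit} gives the obstruction for one layer. Appendices~\ref{app:mem}--\ref{app:ictm} prove the theorems in order. Appendix~\ref{app:soft} covers the softmax form of the lower bounds.

\section{Three Useful Constructions}\label{app:tools}

Take $d'=d+n$. All our values lie in the first $d$ coordinates, so every state has the form $(\bz_u;\bp_u)$, with $\bz_u=\bx_u$ initially. Any table $M_{uv}=\bp_u^\top\mathbf M\bp_v$ may be used in a score. Likewise, any vector that depends only on the position $v$ is linear in $\bp_v$ and may be used as a value.

\begin{lemma}[Copying]\label{lem:copy}
For any fixed numbers $M_{uv}\ge0$, one head in the first layer produces $\bz_u=-\sum_v M_{uv}\bx_v$ at every position $u$.
\end{lemma}
\begin{proof}
Use the score $M_{uv}+\ind{u=v}$ and the value $-\bx_v$. The scores are nonnegative, and the added diagonal term cancels the residual $\bx_u$.
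\end{proof}

When applying this lemma we list only the nonzero $\bz_u$. All other positions are set to zero.

\begin{lemma}[Matching]\label{lem:match}
Let $\bP$ be a coordinate projection with $\bP\bz_\star=\mathbf 0$. A layer with one head produces a new last vector $\bz_\star^+$ with
\[
\bP\bz_\star^+=\sum_v\sigma\big(\ip{\bz_\star}{\bz_v}\big)\,(-\bP\bz_v).
\]
With two heads, $\sigma$ can be replaced by the absolute value.
\end{lemma}
\begin{proof}
Use the score $\ip{\bz_u}{\bz_v}$ and the value $-\bz_v$. For the second claim, add a head with the opposite score and the same value, and note that $\sigma(z)+\sigma(-z)=|z|$.
\end{proof}

\begin{lemma}[Classifying]\label{lem:read}
Let $\bP$ be a linear map. Suppose that after the last layer $\bP\bz_\star=\bg_y$ on every input with label $y$, where the vectors $\bg_y$ are distinct. Then some $\bW_O$ solves the dataset.
\end{lemma}
\begin{proof}
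The state $\bh_\star$ has a coordinate equal to $1$, in $\bp_\star$, so the logits may be any affine functions of $\bz_\star$. Take $\bo[j]=2\ip{\bg_j}{\bP\bz_\star}-\|\bg_j\|^2$, and $\bo[j]=-1$ if label $j$ is unused. On an input with label $y$, each used label has $\bo[j]=\|\bg_y\|^2-\|\bg_j-\bg_y\|^2$. The unique maximum is at $j=y$.
\end{proof}

\section{Limitation of a Single Layer}\label{app:limit}

\begin{lemma}\label{lem:add}
Suppose two nonempty lists of inputs contain the same multiset of tokens at each position. Then no single-layer transformer predicts a label $y$ throughout the first list and a label $y'\ne y$ throughout the second.
\end{lemma}
\begin{proof}
The initial state $\bh_\star$ is the same for all inputs. By \eqref{eq:layer}, the logits therefore have the form $\bo=\sum_v\phi_v(\bx_v)$ for fixed functions $\phi_v$, so the two lists have the same sum of logit vectors. A sum of vectors that all predict one label also predicts that label. The common sum would thus predict both $y$ and $y'$.
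\end{proof}

\section{Proof for Section~\ref{sec:mem}}\label{app:mem}

\begin{proof}[Proof of Theorem~\ref{thm:mem}]
Distinct inputs give distinct vector-valued polynomials $\sum_v\theta^v\bx_v$ in a real variable $\theta$. Any two of these agree at only finitely many points, so some $\theta>0$ separates all inputs in the dataset. Copy $\bz_\star=-\sum_v\theta^v\bx_v$ by Lemma~\ref{lem:copy}, and apply Lemma~\ref{lem:read} with $\bP=\mathbf I$.
\end{proof}

\section{Proofs for Section~\ref{sec:qa}}\label{app:qa}

\begin{proof}[Proof of Theorem~\ref{thm:qafail}]
Fix a context $\bB$ of $k$ examples, and let $\bB'$ be $\bB$ with the answers $\ba_0$ and $\ba_1$ exchanged. Let $\bU_0$ and $\bU_1$ be queries matching examples $0$ and $1$. Then
\[
(\bB,\bU_0,\br),\ (\bB',\bU_1,\br)\ \text{ have label }\ba_0,
\qquad
(\bB,\bU_1,\br),\ (\bB',\bU_0,\br)\ \text{ have label }\ba_1 .
\]
The two pairs contain the same tokens at each position, so Lemma~\ref{lem:add} applies.
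\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qa}]
By Lemma~\ref{lem:copy}, place $-\bq_b-\ba_b$ at the position of each answer $\ba_b$, and copy $\bz_\star=-\bx_{n-2}=-\bq_c$. Let $\bP$ project onto the answer coordinates. Lemma~\ref{lem:match} gives $\bP\bz_\star^+=\sum_b\ind{\bq_b=\bq_c}\,\ba_b=\ba_c$. Use this vector as the logits.
\end{proof}

\section{Proofs for Section~\ref{sec:tm}}\label{app:tm}

\begin{proof}[Proof of Theorem~\ref{thm:tmfail}]
Fix a substitution $s$ and a permutation $\tau$ of $\mathcal X$ consisting of one cycle. For any template $\bt$, the instances $\sub(\bt,\tau^j\circ s)$, $0\le j<|\mathcal X|$, contain every symbol exactly once at each position. Append $\br$, and apply Lemma~\ref{lem:add} to the lists of two different templates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tm}]
On input $(\bX,\br)$, use Lemma~\ref{lem:copy} to obtain
\[
\bz_\star=-\bw(\bX),\qquad \bz_0=-\br-\sum_{i\in[l]}2^{li}\bx_i .
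\]
Let $\bP$ project onto the coordinate of $\br$. Lemma~\ref{lem:match} and \eqref{eq:code} give $\bP\bz_\star^+=\big(\sum_{i\in[l]}2^{li}\rho_i(\bX)\big)\br$. Since $0\le\rho_i(\bX)<2^l$, the $\rho_i(\bX)$ are the digits of this coefficient in base $2^l$. By \eqref{eq:same}, two inputs have the same coefficient exactly when they have the same template. Apply Lemma~\ref{lem:read}.
\end{proof}

\section{Proof for Section~\ref{sec:ictm}}\label{app:ictm}

\begin{proof}[Proof of Theorem~\ref{thm:ictm}]
If $k=1$, copy $\bz_\star=-\ba_0$ and use $-\bz_\star$ as the logits. Now let $k\ge2$. The proof of Theorem~\ref{thm:qafail} gives the lower bound word for word. For the construction, write $(b,i)$ for the position of token $i$ of $\bX_b$, and write $\bX'=(\bx'_0,\dots,\bx'_{l-1})$.

\emph{First layer.} One head, from Lemma~\ref{lem:copy}, places $-\br-\bw(\bX')$ at $\star$ and $-\bx'_i-\sum_{b'\ne b}\ba_{b'}$ at each $(b,i)$. The other head has score $\ip{\bx_u}{\bx_v}-N_{uv}$, where $N_{uv}=0$ if $u$ and $v$ lie in the same $\bX_b$, and $N_{uv}=1$ otherwise. Its value is $2^j\br$ at each position $(b,j)$ and zero elsewhere. After applying $\sigma$, its weight is $1$ for equal tokens in the same $\bX_b$ and $0$ for all other pairs. By \eqref{eq:code}, it adds $\rho_i(\bX_b)\,\br$ at $(b,i)$ and nothing elsewhere. The two heads act in parallel, so the nonzero vectors after this layer are
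\[
\bz_\star=-\br-\bw(\bX'),\qquad
\bz_{(b,i)}=\rho_i(\bX_b)\,\br-\bx'_i-\sum_{b'\ne b}\ba_{b'} .
\]
Symbols, answers and $\br$ are mutually orthogonal, so
\[
\ip{\bz_\star}{\bz_{(b,i)}}=\rho_i(\bX')-\rho_i(\bX_b).
\]

\emph{Second layer.} Put $\Delta_b=\sum_{i\in[l]}|\rho_i(\bX')-\rho_i(\bX_b)|$ and $\Delta=\sum_{b\in[k]}\Delta_b$. Let $\bP$ project onto the answer coordinates. The two-head form of Lemma~\ref{lem:match} gives
\[
\bP\bz_\star^+=\sum_{b\in[k]}\Delta_b\sum_{b'\ne b}\ba_{b'}=\sum_{b\in[k]}(\Delta-\Delta_b)\,\ba_b ,
\]
which we use as the logits. By \eqref{eq:same}, $\Delta_c=0$ and $\Delta_b\ge1$ for $b\ne c$. In particular $\Delta\ge1$, because $k\ge2$. Hence $\ba_c$ has logit $\Delta$, every other answer in the context has logit at most $\Delta-1$, and all remaining logits are $0$. The prediction is $\ba_c$.
\end{proof}

\section{From ReLU to Softmax Attention}\label{app:soft}

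Chen and Zou also state their lower bounds for one softmax head, and this case follows in the same way. Let $e_v>0$ be the exponential of the score from $\star$ to $v$, which depends only on $v$ and $\bx_v$. In terms of the initial states,
\[
\Big(\sum_v e_v\Big)\bo=\sum_v e_v\,\bW_O(\bh_\star+\bW_V\bh_v).
\]
The left side gives the same prediction as $\bo$, and the right side has the form $\sum_v\phi_v(\bx_v)$. The proof of Lemma~\ref{lem:add} applies to these rescaled logits, so all three lower bounds hold for a single softmax head.

\end{document}
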